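# Stability of Public Goods Provision in Directed Networks: A Characterization and an Impossibility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which equilibria of the Bramoullé–Kranton public goods game are stable when links are directed. Under simultaneous best responses, we show that an equilibrium is stable if and only if it is specialized and an associated digraph is acyclic. Our main result is that, under continuous-time best-response dynamics, no computable characterization exists: stability is undecidable. This holds for identical players with equal adjustment speeds and unweighted links, even when the Nash equilibrium is unique and has a single contributor. The size and degrees of the networks are unrestricted. It follows that no algorithm decides whether reciprocating one link preserves continuous-time stability, and that convergence times admit no computable bound in the number of players.

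## 1 Introduction

Public goods games on networks often have many equilibria, and stability is the usual way to select among them. For undirected networks, Bramoullé and Kranton (2007) give a simple rule. An equilibrium is stable exactly when the players split into specialists and free-riders and each free-rider has at least two specialist neighbors. Huang, Sun, Xu and Zhao (2025) take the model to directed networks, where sets of specialists are kernels. They give two sufficient conditions for stability and observe that the undirected necessity argument fails, because a perturbation need not travel back along the link it came from. They leave a structural characterization open.

This paper settles the question for two standard adjustment processes. The first is the one used in those two papers, in which all players jump to their best responses simultaneously. Here an equilibrium is stable if and only if it is specialized and no directed cycle alternates between specialists and free-riders who rely on a single specialist (Theorem 1). The condition can be checked in linear time.

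In the second process, used by Bramoullé, Kranton and D'Amours (2014), players move continuously toward their best responses at a common speed. On undirected networks the two processes select the same specialized equilibria. Our main result is that on directed networks **no algorithm can decide whether a specialized equilibrium is stable under continuous adjustment** (Theorem 2). The input is only an unweighted digraph, of unrestricted size and degree. The result holds even when the equilibrium is unique and has one specialist. No computable condition on cycles, eigenvalues or residual networks can therefore be both necessary and sufficient.

The paper contributes to the literature on learning in network games. Bayer, Kozics and Szőke (2023) identify classes of directed networks on which best responses converge. Ghosh (2026) gives sharp bounds on asymmetric spillovers that guarantee continuous-time convergence. Misiak and Dziubiński (2026) study slow convergence on undirected networks. Papadimitriou and Peng (2023) prove that several equilibrium problems on directed networks are NP-hard or PPAD-hard. Those problems are nevertheless decidable.

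It also relates to undecidability in dynamical systems. The closest antecedent is Blondel, Bournez, Koiran and Tsitsiklis (2001), who treat discrete-time saturated linear systems. Korda (2021) transfers their result to discrete-time ReLU feedback, and Baeumer and Kresin (2026) treat signed ReLU Hawkes processes. Korda (2026) and Shevchenko, Liu and Liu (2026) prove undecidability of stability for polynomial vector fields. Andrade, Frongillo and Piliouras (2023) prove undecidability of reachability for replicator dynamics. Bournez, Cohen and Wurm (2026, Appendix H.4) list exact simulation by Lipschitz piecewise-affine flows as an open question.

These results do not cover the public goods game, whose vector field has no free coefficients and in which all interactions have the same sign. The sign restriction is the main obstacle. Following Smale (1976), one can remove signs by adding a large common inhibition. Here, however, that inhibition moves the kinks of the best responses and corrupts any computation, which has to remain exact forever. Our main technical step is to let the decaying inhibition itself perform the arithmetic, so that its unknown size affects only the timing of each operation.

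We use several established ideas: reduction from machine immortality (Blondel et al., 2001), planar encoding of tapes (Moore, 1990), erasure of scratch work (Bennett, 1973), and clocked differential equations (Branicky, 1995).

Section 2 sets out the model. Section 3 treats simultaneous adjustment and Section 4 continuous adjustment. Section 5 concludes. Proofs are in the appendices.

## 2 Model

The players $N=\{1,\dots,n\}$ are the nodes of a digraph $\mathbf G=(g_{ij})$, with $g_{ij}\in\{0,1\}$ and $g_{ii}=0$. If $g_{ij}=1$, we say that $i$ *links to* $j$, and $i$ benefits from $j$'s contribution. In the game $\Gamma(\mathbf G)$, player $i$ chooses $e_i\ge0$ and receives
$$b\Big(e_i+\sum_j g_{ij}e_j\Big)-ce_i .$$
The function $b$ is increasing and strictly concave, and units are chosen so that $b'(1)=c$. Write $x^+=\max\{x,0\}$, applied coordinatewise, and $\|\cdot\|$ for the maximum norm. The best-response map is
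$$\mathbf f(\mathbf e)=(\mathbf 1-\mathbf G\mathbf e)^+ .$$

A Nash equilibrium is *specialized* if every player is a specialist ($e_i=1$) or a free-rider ($e_i=0$). A *kernel* is an independent set $K$ such that every player outside $K$ links to a member of $K$. The specialized equilibria are the indicator vectors $\mathbf e^K$ of kernels (Huang et al., 2025, Theorem 1).

The two adjustment processes are
$$\mathbf e^{t+1}=\mathbf f(\mathbf e^t),\tag{S}$$
$$\dot{\mathbf e}=\mathbf f(\mathbf e)-\mathbf e.\tag{C}$$

**Definition 1.** An equilibrium is *stable* under a process if every trajectory from a sufficiently close nonnegative profile converges to it.

All results below remain true if Lyapunov stability is added to this definition.

## 3 Stability under Simultaneous Adjustment

**Definition 2 (Marginal Digraph).** Given a kernel $K$, a free-rider is *marginal* if she links to exactly one specialist. The *marginal digraph* $\mathbf D(K)$ consists of the links of $\mathbf G$ between specialists and marginal free-riders, in either direction.

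**Theorem 1 (Characterization).** *A Nash equilibrium is stable under (S) if and only if it equals $\mathbf e^K$ for a kernel $K$ with $\mathbf D(K)$ acyclic.*

When a specialist contributes slightly less, only her marginal free-riders respond. Their contributions then crowd out the specialists who link to them. The disturbance persists exactly when this chain can return to its origin.

**Example 1.** Take the links $1\to3$, $2\to4$, $3\to1$, $3\to2$ and $4\to1$, with $K=\{1,2\}$. The elimination algorithm of Huang et al. removes no node, and player 4 is marginal, so neither of their sufficient conditions applies. The marginal digraph is the path $2\to4\to1$, so the equilibrium is stable.

**Proposition 1.** *If $\mathbf D(K)$ is acyclic, then $\mathbf e^K$ is stable under (C). If $\mathbf G$ is undirected, the converse also holds.*

## 4 Stability under Continuous Adjustment

### 4.1 The Impossibility Theorem

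A configuration of a Turing machine consists of a state and an arbitrary two-way infinite tape, indexed relative to the head. In each step the machine either halts, or writes a symbol, changes state and moves by at most one cell. The machine is *reversible* if its partial one-step map is injective. It is *immortal* if it runs forever from some configuration, and *mortal* otherwise. We use the following theorem of Kari and Ollinger (2008), which strengthens Hooper (1966): *no algorithm decides whether a given reversible Turing machine is immortal.*

**Theorem 2 (Undecidability of Stability).** *From any reversible Turing machine $\mathcal M$ one can compute a digraph $\mathbf G$ with the following properties.*

1. *$\Gamma(\mathbf G)$ has a unique Nash equilibrium. It is specialized, has one specialist, and is Lyapunov stable under (C).*
2. *If $\mathcal M$ is mortal, every trajectory of (C) converges to the equilibrium.*
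3. *If $\mathcal M$ is immortal, there are trajectories of (C) that start arbitrarily close to the equilibrium and do not converge to it.*

*Hence both stability and global convergence under (C) are undecidable.*

Huang et al. show that making one-way links reciprocal preserves every specialized equilibrium. Its effect on continuous-time stability cannot be determined in general.

**Corollary 1 (Reciprocity).** *Given a digraph, a specialized equilibrium that is stable under (C), and a one-way link, it is undecidable whether the equilibrium remains stable under (C) when that link is reciprocated.*

**Corollary 2 (Convergence Time).** *There is no computable function $T$ such that, on every $n$-player digraph whose equilibrium attracts all trajectories of (C), each trajectory from $[0,1]^n$ comes within $1/2$ of the equilibrium by time $T(n)$.*

**Corollary 3 (Weak Spillovers).** *For each fixed integer $m\ge1$, stability of specialized equilibria under (C) is undecidable for the best responses $(\mathbf 1-\frac1m\mathbf G\mathbf e)^+$.*

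The next two subsections state the three results from which Theorem 2 follows.

### 4.2 Networks with a Single Specialist

Call a solution of a differential equation *complete* if it is defined and bounded on all of $\mathbb R$. Let $\mathbf H$ be a digraph in which some players are *marked*. A solution of (C) on $\mathbf H$ is *silent* if it is complete and the marked players contribute zero at all times.

Form $\mathbf H^\ast$ by adding two players $s$ and $r$. Every player other than $s$ links to $s$. Player $s$ links only to $r$, and $r$ also links to every marked player. Then $\{s\}$ is a kernel.

**Lemma 1.** *Under (C) on $\mathbf H^\ast$, the distance to $\mathbf e^{\{s\}}$ never increases. If $\mathbf H$ has a silent solution, $\mathbf e^{\{s\}}$ is not stable. If it has none, $\mathbf e^{\{s\}}$ attracts every trajectory. If it has no constant silent solution, $\mathbf e^{\{s\}}$ is the only Nash equilibrium.*

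A small shortfall by $s$ makes the players of $\mathbf H$ play a scaled copy of their own game. The pair $s,r$ sustains the shortfall, and contributions by marked players erode it. Local stability in $\mathbf H^\ast$ thus depends on the global dynamics of $\mathbf H$.

**Example 2.** Let $\mathbf H$ be one marked player. Her only complete solution is the constant $1$, which is not silent. The equilibrium of the three-player network $\mathbf H^\ast$ is therefore stable under (C). It is not stable under (S), because its marginal digraph contains the cycle $s\to r\to s$.

### 4.3 Exact Computation with Strategic Substitutes

**Definition 3.** A *substitutes system* is an equation
$$\dot u=\mathbf b-\mathbf Au-\mathbf B(\mathbf Cu+\mathbf g)^+$$
with rational coefficients, where $\mathbf A,\mathbf B,\mathbf C$ are nonnegative matrices and $\mathbf A$ has a positive diagonal.

**Proposition 2 (Realization).** *Given a substitutes system, a compact semialgebraic set $S$ defined over $\mathbb Q$, and a rational $\varepsilon>0$, one can compute a marked digraph $\mathbf H$ such that:*

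1. *if some solution stays in $S$ for all $t\ge0$, then $\mathbf H$ has a silent solution;*
2. *if $\mathbf H$ has a silent solution, then some complete solution of the system stays within $\varepsilon$ of $S$, and it can be taken constant if the silent solution is constant.*

**Proposition 3 (Simulation).** *From a reversible Turing machine $\mathcal M$ one can compute a substitutes system, a set $S$ and a number $\varepsilon$ as above, such that:*

1. *if $\mathcal M$ is immortal, then some solution stays in $S$ for all $t\ge0$;*
2. *if a complete solution stays within $\varepsilon$ of $S$, then it is not constant and $\mathcal M$ is immortal.*

To prove Proposition 3, we assign an inhibiting variable to each arithmetic operation. When a clock releases this variable, it decays through two tent-shaped response functions whose width and height are proportional to the input. The integrated response is exactly linear in the input, whatever the initial inhibition was. The tents are then moved on top of each other, so that they cancel while the inhibition is restored. The resulting gain contains logarithms, which we cancel by pairing two operations.

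## 5 Discussion and Conclusion

On directed networks, the choice of adjustment process determines whether stability can be characterized at all. Simultaneous adjustment admits an exact graph criterion. Under continuous adjustment that criterion remains sufficient, but every computable sufficient condition misses some stable equilibria.

Theorem 2 has limits. It uses free-riders who receive exactly the threshold amount. Such ties are unavoidable in this model whenever a player relies on one specialist, but they disappear under generic perturbations of the link weights. The proof also uses equal speeds and unbounded degrees. We do not know whether stability is decidable for bounded-degree networks, or when players revise one at a time.

## A Proofs in Section 3

### A.1 The Proof of Theorem 1

*Sufficiency.* Let $\mathbf e\ge0$, and suppose $\mathbf d=|\mathbf e-\mathbf e^K|$ satisfies $\|\mathbf d\|\le1/2$. A specialist $i$ has $|f_i-1|\le\sum_jg_{ij}d_j$. A marginal free-rider $i$ with specialist $j$ has $f_i\le d_j$. Every other free-rider has $f_i=0$.

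Thus $|\mathbf f(\mathbf e)-\mathbf e^K|\le\mathbf M\mathbf d$, where $\mathbf M$ is the adjacency matrix of $\mathbf D(K)$ together with the links from specialists to non-marginal free-riders. The latter players are sinks of $\mathbf M$, so $\mathbf M$ is acyclic. Let $w_i=(2n)^{h(i)}$, where $h(i)$ is the length of the longest path of $\mathbf M$ from $i$. Then $\mathbf Mw\le w/2$. In the norm $\|\mathbf d\|_w=\max_i|d_i|/w_i$,
$$\|\mathbf f(\mathbf e)-\mathbf e^K\|_w\le\tfrac12\|\mathbf e-\mathbf e^K\|_w\tag{1}$$
near $\mathbf e^K$. This gives stability.

*Necessity.* Let $\mathbf e$ be an equilibrium and start from $\mathbf e^0\le\mathbf e$. Since $\mathbf f$ reverses order, $\mathbf e^{2t}\le\mathbf e\le\mathbf e^{2t+1}$. Suppose $i$ links to $j$ and $e_i+\sum_kg_{ik}e_k=1$. This equality holds for all contributors and all marginal free-riders. Then
$$e_j^{2t}\le e_j-\epsilon\ \Longrightarrow\ e_i^{2t+1}\ge e_i+\epsilon .$$
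If also $e_i\ge\epsilon$, then
$$e_j^{2t+1}\ge e_j+\epsilon\ \Longrightarrow\ e_i^{2t+2}\le e_i-\epsilon .$$

If $\mathbf e=\mathbf e^K$ and $\mathbf D(K)$ has a cycle, lower the specialists on that cycle by a small $\epsilon$. If $\mathbf e$ is not specialized, each player with $0<e_i<1$ links to another such player. These players therefore contain a cycle, and we lower all its members by $\epsilon$. (This case is Lemma 1 of Huang et al.) In both cases the lowered players remain at least $\epsilon$ below equilibrium at every even date. ∎

### A.2 The Proof of Proposition 1

By (1), near $\mathbf e^K$ the upper right derivative of $\|\mathbf e-\mathbf e^K\|_w$ along (C) is at most $-\frac12\|\mathbf e-\mathbf e^K\|_w$. This proves the first claim.

For undirected $\mathbf G$, use the potential $\varphi=\mathbf 1^\top\mathbf e-\frac12\mathbf e^\top(\mathbf I+\mathbf G)\mathbf e$ of Bramoullé et al. (2014). Since $\dot e_i=\max\{-e_i,\partial_i\varphi\}$, it increases strictly away from equilibria. If $\mathbf D(K)$ has a cycle, some free-rider is marginal. Moving $\epsilon$ from her specialist to her leaves $\varphi$ unchanged. The resulting trajectory is either constant or raises $\varphi$ above $\varphi(\mathbf e^K)$, so it does not converge to $\mathbf e^K$. ∎

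## B Proofs in Section 4

For bounded continuous $h$, the only complete solution of $\dot z=h-z$ is
$$L[h](t)=\int_{-\infty}^te^{t'-t}h(t')\,dt'.$$
A *limit* of a bounded solution $u$ is a locally uniform limit of translates $u(\cdot+t_k)$ with $t_k\to\infty$. Limits exist by the Arzelà–Ascoli theorem. They are complete solutions and inherit closed constraints. A continuous function of the state that is eventually monotone along $u$ is constant along every limit. A constant solution is its own limit.

### B.1 The Proof of Lemma 1

Put $x=1-e_s$ and $z=e_r$. Let $y$ be the profile on $\mathbf H$ and $\kappa$ the total contribution of the marked players. Then (C) reads
$$\dot x=\min\{z,1\}-x,\qquad\dot z=(x-\kappa)^+-z,\qquad\dot y=(x\mathbf 1-\mathbf Hy)^+-y .$$
Each coordinate moves toward a target in $[0,\|(x,z,y)\|]$, so this norm never increases.

A silent solution $y$ takes values in the unit cube. For every $\epsilon\in(0,1]$, the path $(\epsilon,\epsilon,\epsilon y)$ solves the equations and does not converge to zero. So a silent solution rules out stability.

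Now take any trajectory. If $x<0$ forever, then $z,y\to0$ and hence $x\to0$. Otherwise $x\ge0$ from some time on, and then
$$\tfrac{d}{dt}(x+z)\le-\min\{x,\kappa\}\le0 .$$
Let $2w=\lim(x+z)$. If $w=0$, then $x,z\to0$ and hence $y\to0$.

If $w>0$, pass to a limit. Along it $z\le1$ and $x+z\equiv2w$, so $\dot x=2w-2x$ and $x\equiv w$. Also $\min\{x,\kappa\}\equiv0$, so $\kappa\equiv0$. Thus $y/w$ is silent.

Every trajectory that does not converge to zero therefore yields a silent solution. A second Nash equilibrium is such a trajectory, and it yields a constant one. ∎

### B.2 The Proof of Proposition 2

**Step 1: Replacing $S$ by a box.** A forward solution in $S$ has a complete limit in $S$, so we consider only complete solutions. In this step distances are in $\ell_1$, and $\rho=\varepsilon/4$.

Take a rational box $X\supseteq S$ and a finite rational set that meets every open $\rho$-ball centered in $X$. Let $Y$ consist of its points at distance at least $3\rho$ from $S$. These objects are computable by Tarski's decision procedure. Add a vector $\bar u$ and variables $v_y$, for $y\in Y$, with
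$$\dot{\bar u}=-\Lambda(\bar u+u),\qquad\dot v_y=-\Lambda\Big(v_y+\sum_i\big[(u_i-y_i)^++(\bar u_i+y_i)^+\big]\Big).$$
The result is a substitutes system.

The speed of $u$ has a computable bound on $X$. So for a computable large $\Lambda$, every complete solution with $u\in X$ satisfies $\big|v_y+\|u-y\|_1\big|\le\rho$. Define the new box by $u\in X$ and $v_y\le-2\rho$, with all remaining bounds loose enough to hold automatically.

A complete solution in $S$ extends to one in the new box. Conversely, a complete solution in the new box keeps $u$ at distance at least $\rho$ from $Y$, and hence within $4\rho$ of $S$. It remains to encode complete solutions in a box.

**Two tools.** A *weighted game* is an equation $\dot z=(\theta-\mathbf Wz)^+-z$ in which some units are marked. The thresholds $\theta_i$ are rational, and $\mathbf W$ is a nonnegative integer matrix whose diagonal may be nonzero. Silent solutions are defined as before. Complete solutions satisfy $z=L[(\theta-\mathbf Wz)^+]$, so $0\le z_i\le\theta_i^+$.

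A *check* is a new marked unit to which nobody links. It imposes on silent solutions exactly one inequality $w\cdot z\ge\theta_0$, where $w$ is any nonnegative integer vector and $\theta_0$ is rational.

A *comparator* for units $i,j$ and a rational offset $M\ge0$ is built as follows. Choose a rational $\Theta>\max\{\theta_i^++M,\theta_j^+\}$. Add the units
$$\dot q_1=(3\Theta-M-z_i-q_2)^+-q_1,\qquad\dot q_2=(3\Theta-z_j-q_1)^+-q_2,$$
and the checks $q_1,q_2\ge\Theta$. On a silent solution $q_1,q_2\le2\Theta$. Both arguments are then nonnegative, so
$$\tfrac d{dt}(q_1-q_2)=z_j-z_i-M .$$
Hence, *if $z_j-z_i-M$ never changes sign, it vanishes along every limit.* Conversely, if it vanishes identically, the checks can be met. Let $q_1=q_2$ be the complete solution of $\dot q=3\Theta-z_j-2q$, which lies in $[\Theta,3\Theta/2]$.

In each remaining step, a solution of the old problem gives a silent solution of the new one. Any limit of a new silent solution gives back a solution of the old problem. In particular, constant solutions give back constant solutions.

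**Step 2: Passing to a weighted game.** Translate the box to $\prod_i[0,h_i]$. Rescale the rows of $(\mathbf C,\mathbf g)$, compensating in $\mathbf B$, so that $\mathbf C$ is integral. Speed up time by an integer $k$ for which $k\mathbf A-\mathbf I$ and $k\mathbf B$ are nonnegative and integral. Since $u=u^+$ in the box, the system there has the form
$$\dot u=\mathbf b'-u-\mathbf B'(\mathbf C'u+\mathbf g')^+,$$
with $\mathbf B'$ and $\mathbf C'$ nonnegative and integral.

Complete solutions of this equation correspond to those of the weighted game with $\mathbf W=\mathbf C'\mathbf B'$ and $\theta=\mathbf C'\mathbf b'+\mathbf g'$, through
$$z=L[(\mathbf C'u+\mathbf g')^+],\qquad u=\mathbf b'-\mathbf B'z .$$
This change of variables is standard (Miller and Fumarola, 2012).

Each bound $u_i\le h_i$ is a check. To impose $u_i\ge0$, use $z\le\theta^+$ to find $M\ge0$ with $u_i+M\ge0$ on all complete solutions. Add two units with inputs $u_i$ and $u_i+M$. Their levels are $L[u_i^+]$ and $L[u_i]+M$. Attach a comparator with offset $M$. The compared difference is $-L[(-u_i)^+]\le0$, which vanishes identically exactly when $u_i\ge0$ at all times.

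**Step 3: Removing the diagonal.** If $W_{ii}=w>0$, replace $i$ by clones $i_0,\dots,i_w$. Each keeps the threshold and the off-diagonal links of $i$, and links with weight one to every other clone. Links to $i$ from other units go to $i_0$.

The difference $d=z_{i_a}-z_{i_0}$ satisfies $|\dot d|\le2|d|$, so it never changes sign. Attach a comparator with offset zero to each such pair. Along a limit of a silent solution the clones agree, and their common value solves the old equation.

**Step 4: Equalizing thresholds.** Dividing all thresholds by a positive number only rescales solutions. We may therefore write $\theta_i=1-k_i/m$ with integers $k_i\ge0$ and $m\ge2$. Add a clique of $m$ units $y_a$ with thresholds one, and add the checks $my_a\ge1$.

On a silent solution, $\dot y_a=\max\{-y_a,1-\sum_{a'}y_{a'}\}\le0$. Along a limit the $y_a$ are constant and positive. They therefore sum to one, and each equals $1/m$. Conversely, this constant profile is a solution that meets the checks. Give each old unit $i$ threshold one and a link of weight $k_i$ to $y_1$.

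**Step 5: Removing weights.** Let $w$ be the largest weight, and replace every unit by $w$ copies. Each copy of $i$ links to $W_{ij}$ fixed copies of $j$, and copies of marked units are marked. All copies of a unit have the same input, so they agree on complete solutions. The result is (C) on an unweighted digraph without loops. ∎

### B.3 The Proof of Proposition 3

**Step 1: A register program.** An *instruction* acts on a vector $\xi$ of real registers by
$$\xi_i\leftarrow\xi_i+\beta\,\ell(\xi)^+ .$$
Here $\beta$ is rational, and $\ell$ is a rational affine function that does not involve $\xi_i$.

**Lemma 2.** *From $\mathcal M$ one can compute a finite list of instructions with composite map $\Phi$, a finite union $Z$ of rational boxes, and rationals $\delta\in(0,1)$ and $R\ge1$, such that:*

- *(a) from any point within $\delta$ of $Z$, every instruction in the list is executed with $1\le|\ell(\xi)|\le R$;*
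- *(b) if $\mathcal M$ is immortal, some forward orbit of $\Phi$ stays in $Z$;*
- *(c) if a forward orbit of $\Phi$ stays within $\delta$ of $Z$, then $\mathcal M$ is immortal.*

*Proof.* Identify the states with even integers, and the symbols with the odd digits $1,3,\dots,D-2$ of an odd base $D$. Encode state $j$ and tape $(t_k)$ by
$$X=j+\sum_{k\ge0}t_kD^{-k-1},\qquad Y=\sum_{k\ge1}t_{-k}D^{-k}.$$
Each non-halting triple $(j,t_{-1},t_0)$ determines a closed square $P_i$ of side $1/D$. On the codes in $P_i$, a machine step is a rational affine map $\psi_i$ with linear part $\operatorname{diag}(\mu,1/\mu)$, where $\mu\in\{1/D,1,D\}$.

Each $P_i$ and each $\psi_i(P_i)$ corresponds to fixing a state and finitely many leading digits. Disjoint sets of configurations of this kind give disjoint closed rectangles. So the $P_i$ are pairwise disjoint, and by reversibility so are their images.

All these rectangles have corner coordinates in the grid $D^{-2}\mathbb Z$. Both coordinates of a code are at distance at least $D^{-3}$ from this grid. Let $Z_0$ consist of the points of $\bigcup_i P_i$ that have this property and whose images under the relevant $\psi_i$ have it too. It is a finite union of rational boxes and contains the code of every non-halting configuration.

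Use registers $X,Y$, a scratch register, and one flag for each $i$. Put $Z=Z_0\times\{0\}$ and $\delta=D^{-4}/2$. For now, allow conditional commands "if $\ell>0$, add $m$ to $\xi_i$", where $\ell$ and $m$ are affine and do not involve $\xi_i$.

Such commands can change a flag conditionally on $(X,Y)$ lying in a rectangle. Add to the scratch register the number of the four side inequalities that hold, change the flag if the scratch register exceeds $7/2$, and subtract that number again. The program has three stages.

1. For each $i$, add one to flag $i$ if $(X,Y)\in P_i$.
2. For each $i$, apply $\psi_i$ if flag $i$ exceeds $1/2$. This is possible because $\psi_i$ is a product of rational shears and translations.
3. For each $i$, subtract one from flag $i$ if $(X,Y)\in\psi_i(P_i)$.

From a point within $\delta$ of $Z$, the pair $(X,Y)$ is interior to a unique $P_i$, and every test has $|\ell|\ge D^{-3}/2$. The program applies $\psi_i$ and restores all other registers exactly. All values have computable bounds.

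Choose $k$ so that $|k\ell|\ge|m|+1$ at every test. Replace each conditional command by two instructions, which add $(m+k\ell)^+$ and subtract $(k\ell)^+$. This gives (a) and (b).

For (c), expand the initial $X$ and $Y$ in base $D$, and read the digits as a tape that may contain even digits. Each point of the orbit is interior to some $P_i$, so its state and leading digits are those of $P_i$. The map $\psi_i$ then acts on the expansions as a machine step. By induction, the machine never halts and never scans an even digit. Replacing all even digits by $1$ gives a configuration from which $\mathcal M$ runs forever. ∎

**Step 2: A flow that runs the program.** Put $\alpha=7R$ and $\lambda=60\alpha$. Replace each instruction $(i,\ell,\beta)$ by two consecutive *operations* with the same $i$ and $\ell$, and with parameters
$$(k,\nu,\text{weight})=(14\alpha,\tfrac12,42\alpha\beta)\quad\text{and}\quad(9\alpha,0,-42\alpha\beta).\tag{2}$$
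Number the operations $q=1,\dots,Q$, with data $(i_q,\ell_q,k_q,\nu_q,\beta_q)$.

A clock $\chi\in\mathbb R^2$ schedules them. In the open upper half of the unit circle, choose disjoint closed arcs $O_1,W_1,\dots,O_Q,W_Q$ with rational endpoints, in counterclockwise order. Take each $O_q$ short enough that a rational rotation carries it to an arc $C_q$ in the interior of $W_q$.

Let $o_q$ and $w_q$ be rational affine functions that, on the unit circle, are positive exactly in the interiors of $O_q$ and $W_q$. Let $c_q$ be the rotated copy of $o_q$. Scale $o_q$ and choose a rational $\eta\in(0,1/2)$ so that two things hold on every circle with radius in $[1-\eta,1+\eta]$:

- these functions cut out nondegenerate arcs in the same arrangement, for which we keep the same names;
- the angular integral of $o_q^+$, which equals that of $c_q^+$, lies in $[\alpha,2\alpha]$.

Define
$$\tau(\sigma,x)=\tfrac12\sigma^+-\tfrac32(\sigma-2x)^++(\sigma-3x)^+ .$$
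For $x>0$, this is a tent supported on $[0,3x]$, with height $x$ at $\sigma=2x$.

Write $x_q=\ell_q(\xi)$ and $\sigma_q=\lambda x_q-p_q$. For a small rational $\omega\in(0,1)$, consider
$$
\begin{aligned}
\dot\chi&=\omega(-\chi_2,\chi_1),\\
\dot a_q&=\omega\big[o_q(\chi)^+-c_q(\chi)^+-o_q(-\chi)^++c_q(-\chi)^+\big],\qquad\dot b_q=a_q,\\
\dot\xi_i&=\sum_{q:\,i_q=i}\beta_q\big[\tau(\sigma_q,x_q)-\tau(\sigma_q-a_q,x_q)\big],\\
\dot p_q&=-p_q+\omega^{-2}(-w_q(\chi))^++\big(p_q-k_q(a_q+4x_q-\sigma_q)\big)^+\\
&\qquad+k_q\nu_q(\sigma_q-a_q-2x_q)^++N_q .
\end{aligned}\tag{3}
$$
Thus $p_q$ is the inhibition of operation $q$, and $a_q$ is the distance between its tents. The term $N_q$ is defined as follows.

Call each positive part in (3) a *kink*. Operation $q$ has eight kinks that involve $p_q$: six in its tents and two in $\dot p_q$. Each is a positive multiple of $(h-p_q)^+$, where $h$ is affine in the variables
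$$\mathcal I_q=\{a_q\}\cup\{\xi_i:i\ne i_q\}.$$
Let the rational $E$ bound the absolute values of the coefficients of all these functions $h$ and of all $o_q,c_q,w_q$. Expand the equations for the variables in $\mathcal I_q$ as sums of multiples of kinks. Then $N_q$ is $E$ times the sum of the absolute values of those terms. This nonnegative term is the interference that Step 3 needs. It contains no kink of operation $q$ that involves $p_q$.

Put $\Pi_q=L[\omega^{-2}(-w_q(\chi))^+]$, with the clock extended to all times.

**Lemma 3 (One Revolution).** *One can compute $R_1$ and $\omega$ with the following property. Suppose that at time zero $\chi=(\varrho,0)$ with $|\varrho-1|\le\eta$, every $a_q$ is zero, $\xi$ is within $\delta$ of $Z$, and*
$$\Pi_q\le p_q\le\omega^{-3}\quad\text{for all }q.\tag{4}$$
*Then (4) and $\|\xi\|\le R_1$ hold on $[0,2\pi/\omega]$, and $\xi=\Phi(\xi(0))$ on $[\pi/\omega,2\pi/\omega]$.*

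*Proof.* Let $R_1=\max_Z\|\xi\|+1+R\sum_q|\beta_q|$. We argue up to the first time that $\|\xi\|=R_1+1$. The argument gives $\|\xi\|\le R_1$, so that time is never reached. All implicit constants are computable and independent of $\omega$, and we take $\omega$ small relative to them.

In the upper half-turn, $a_q$ rises on $O_q$ to a value in $[\alpha,2\alpha]$, stays constant until $C_q$, and returns exactly to zero on $C_q$. Moreover,
$$a_q(t+\pi/\omega)=-a_q(t).\tag{5}$$

*Separating the operations.* The last three terms of $\dot p_q$ are nonnegative, so $p_q\ge\Pi_q\ge0$ persists. All kinks are then $O(1)$, and $\dot p_q\le-p_q+O(\omega^{-2})$. Hence (4) persists.

Outside $W_q$, the function $-w_q$ is at least a positive constant times the angular distance to $W_q$. If the clock avoids the interior of $W_q$ during $[t-1,t]$, then $\Pi_q(t)$ is at least a positive constant times $1/\omega$. All eight kinks of operation $q$ then vanish at time $t$.

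Operation $q$ can therefore act only during $W_q$ and for one time unit afterwards. These periods are disjoint and lie in the open upper half-turn. Fix one and drop the index $q$. During this period only the target register moves, so $x$ is constant. By induction over the instructions and Lemma 2(a), $1\le|x|\le R$.

If $x\le-1$, then $\sigma-a\le\sigma\le\lambda x\le3x$. All six tent kinks vanish, and the register does not change. Assume from now on that $1\le x\le R$.

*Passing through the tents.* On entry to $W$ we have $\sigma\le0$. Until $C$ begins, $a\in[\alpha,2\alpha]$ is constant, and both $N_q$ and the clock term of $\dot p$ vanish. So $\dot\sigma=F(\sigma)$, where
$$F(\sigma)=\min\{\lambda x-\sigma,\ k(a+4x-\sigma)\}-k\nu(\sigma-a-2x)^+ .$$
Since $a>3x$, the two tents have disjoint supports. On $[0,3x]$ we have $F=\lambda x-\sigma$, because $\lambda x\le60\alpha R\le9\alpha^2\le ka$.

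On $[a,a+3x]$, the second term attains the minimum, because
$$\lambda x-\sigma\ge(58\alpha-3)x\ge56\alpha x\ge4kx .$$
This inequality holds for every $a\in[0,2\alpha]$. For all such $a$,
$$F(a+3x)=k(1-\nu)x\ge1.\tag{6}$$

The function $F$ is decreasing, so $\dot\sigma\ge1$ until $\sigma$ reaches $a+3x$. Also $\dot p=-p$ while $p$ exceeds a constant. By (4), both tents are crossed in time $O(\log(1/\omega))$. This happens before $C$ begins, since the clock takes time of order $1/\omega$ to get there.

Substitute $dt=d\sigma/F(\sigma)$ and rescale each tent by $x$. The target register changes by exactly $\beta_qx\,(I-I_\nu/k)$, where
$$I=\int_0^3\frac{\tau(v,1)}{\lambda-v}\,dv,\qquad I_\nu=\int_0^3\frac{\tau(v,1)}{4-v-\nu(v-2)^+}\,dv .$$
Both $I$ and $I_\nu/k$ lie in $[0,1]$, so the register never moves by more than $|\beta_q|R$. This gives $\|\xi\|\le R_1$.

Splitting the integrals at $v=2$ gives
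$$I_0=(2\log2-1)+(1-\log2)=\log2,$$
$$I_{1/2}=(2\log2-1)+\big(\tfrac23-\tfrac49\log2\big)=\tfrac{14}9\log2-\tfrac13 .$$
The two operations (2) of one instruction have the same input $x$. Together they change the register by
$$42\alpha\beta x\Big(\frac{I_0}{9\alpha}-\frac{I_{1/2}}{14\alpha}\Big)=\frac{\beta x}{3}\,(14I_0-9I_{1/2})=\beta x .$$

*Restoring the inhibition.* It remains to show that the register does not move again in this period. Until $C$ ends, the clock term of $\dot p$ vanishes, $N_q=O(\omega)$ and $\dot a\le0$. By (6), whenever $\sigma-a=3x$,
$$\tfrac d{dt}(\sigma-a)=F(\sigma)-N_q-\dot a>0 .$$
Thus $\sigma-a\ge3x$ persists and both tents vanish. After $C$ we have $a=0$, so the tents cancel identically.

Each instruction is therefore executed exactly, in the correct order. ∎

**Step 3: Writing the flow as a substitutes system.** List the coordinates of $(\chi,a,b,\xi)$ as $\zeta_i$ and the kinks as $\phi_l$. Their equations have the form
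$$\dot\zeta_i=\sum_jm_{ij}\zeta_j+\sum_ln_{il}\phi_l,$$
with linear terms only in the equations for $\chi$ and $b$. Add variables $d_i$ obeying
$$\dot d_i=-d_i-\sum_j|m_{ij}|d_j+\sum_l|n_{il}|\phi_l .$$

The two that belong to the clock satisfy $\dot d_1=-d_1-\omega d_2$ and $\dot d_2=-d_2-\omega d_1$. They vanish on every complete solution, and on every solution where they start at zero. Subtract $E(d_1+d_2)$ from the argument of every clock kink. This leaves (3) unchanged on such solutions.

Now make the invertible rational change of coordinates
$$U_i^\pm=\pm\zeta_i-d_i,\qquad V_q=-p_q+E\sum_{i:\,\zeta_i\in\mathcal I_q}d_i .$$
By the definition of $N_q$, the equations become
$$\dot U_i^\pm=-\tfrac12(U_i^++U_i^-)-\sum_{j:\,m_{ij}\neq0}|m_{ij}|\,U_j^{\mp\operatorname{sgn}m_{ij}}-\sum_l(|n_{il}|\mp n_{il})\phi_l,$$
$$\dot V_q=-V_q-(\text{the three kink terms displayed in }\dot p_q).$$

For $|\gamma|\le E$,
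$$\gamma\zeta_i-Ed_i=\tfrac12(E+\gamma)U_i^++\tfrac12(E-\gamma)U_i^- .$$
The argument of every kink is therefore a constant plus a nonnegative combination of the $U_i^\pm$ and $V_q$. This is a substitutes system.

**Step 4: Choosing $S$ and $\varepsilon$.** Suppose $\mathcal M$ is immortal. Start from $\chi=(1,0)$, $a=b=d=0$ and $p_q=\Pi_q(0)$, with $\xi$ at the start of an orbit of $\Phi$ in $Z$. Lemma 3 applies in every revolution.

All coordinates then have computable bounds that do not depend on the orbit. For $b$ this follows from (5), and each $d_i$ solves a stable linear equation with bounded input. Let $X$ be a rational box containing all states that obey these bounds. It can be computed without knowing whether $\mathcal M$ is immortal. Define
$$S=\big\{u\in X:\ \chi_1^2+\chi_2^2=1,\ \ \|\xi\|\le R_1,\ \ \text{and }(\chi_2\ge0\text{ or }\xi\in Z)\big\},$$
and let $\varepsilon=\min\{\delta,\eta/2\}$. The solution just constructed stays in $S$, which proves part 1.

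For part 2, take a complete solution within $\varepsilon$ of $S$. It satisfies (3). Since $\zeta_i=(U_i^+-U_i^-)/2$, we have $\|\xi\|\le R_1+1$, and the clock has a radius $\varrho$ with $|\varrho-1|\le\eta$. In particular, the solution is not constant.

Shift time so that $\chi(0)=(\varrho,0)$. The function $a_q-a_q(0)$ satisfies (5), so it has mean zero. Because $b_q$ is bounded, $a_q(0)=0$. Applying $L$ to the equation for $p_q$ gives first $p_q\ge\Pi_q$, and then $p_q=O(\omega^{-2})$. So (4) holds at all times.

As in the proof of Lemma 3, no operation acts during a lower half-turn, and $\xi$ is constant there. When $\chi=(0,-\varrho)$, every point of $S$ within $\varepsilon$ has $\chi_2<0$. The constant value of $\xi$ is therefore within $\delta$ of $Z$. By Lemma 3, these successive values form an orbit of $\Phi$. By Lemma 2(c), $\mathcal M$ is immortal. ∎

### B.4 The Proof of Theorem 2

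Apply Proposition 3 and then Proposition 2. The resulting marked digraph $\mathbf H$ has a silent solution if and only if $\mathcal M$ is immortal, and it never has a constant one. Lemma 1 gives the three properties for $\mathbf G=\mathbf H^\ast$. Undecidability follows from the theorem of Kari and Ollinger. ∎

### B.5 The Proofs of Corollaries 1–3

*Corollary 1.* Delete the link $s\to r$ from $\mathbf H^\ast$. Then $\{s\}$ is still a kernel, and its marginal digraph is acyclic because $s$ is a sink. The equilibrium is stable under (C) by Proposition 1. Reciprocating $r\to s$ restores $\mathbf H^\ast$.

*Corollary 2.* Suppose $T$ exists. For the network of Theorem 2, consider the largest distance from equilibrium at time $T(n)$, over all initial profiles in $[0,1]^n$. The vector field has a known Lipschitz constant, so this number can be computed to any precision. If $\mathcal M$ is mortal, it is at most $1/2$, since the distance never increases. If $\mathcal M$ is immortal, it equals $1$, by the solution $(1,1,y)$ in Section B.1. This would decide immortality.

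*Corollary 3.* Replace each player of the network in Theorem 2 by $m$ clones. Whenever $i$ links to $j$, let every clone of $i$ link to every clone of $j$. With spillover $1/m$, the averages over clones follow the original dynamics (C), and differences between clones decay as $e^{-t}$. The cloned equilibrium is specialized, and it is stable if and only if the original one is. ∎
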